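\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.7cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{fact}[thm]{Fact}
\newtheorem*{claim}{Claim}
\theoremstyle{definition}
\newtheorem{exam}[thm]{Example}

\newcommand{\U}{\ensuremath{\mathsf U}}
\newcommand{\logic}{\textup{MSO+}\ensuremath{\mathsf{U^{fin}}}}
\newcommand{\Sy}{\mathcal S}
\newcommand{\Aa}{\mathcal A}
\newcommand{\Bb}{\mathcal B}
\newcommand{\Gg}{\mathcal G}
\newcommand{\Ll}{\mathcal L}
\newcommand{\oo}{\mathsf o}
\newcommand{\ord}{\mathrm{ord}}
\newcommand{\Win}{\mathit{Win}}
\newcommand{\UT}{\mathit{UnbTree}}
\newcommand{\UP}{\mathit{UnbPath}}
\newcommand{\win}{\mathsf{win}}
\newcommand{\lose}{\mathsf{lose}}
\newcommand{\sto}{\mathsf{stop}}

\title{Recursion Schemes and the \U{} Quantifier,\\ One Order at a Time}
\author{Claude}
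\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Parys proved that one can decide whether the tree generated by a higher-order
recursion scheme satisfies a sentence of \logic. This is MSO extended with the
unbounding quantifier \U, applied only to formulae whose free variables all
range over finite sets. His proof rests on two reflection theorems for schemes,
one for MSO and one for simultaneous unboundedness. We give a short proof that
uses neither, and that does not assume decidability of MSO for schemes. It is
an induction on the order, and relies only on classical facts about tree
automata and parity games.
\end{abstract}

\section{Introduction}

A \emph{higher-order recursion scheme}, or \emph{scheme}, is a simply-typed
recursive program that produces a possibly infinite tree. By a theorem of
Ong~\cite{Ong06}, MSO properties of this tree are decidable.

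Some natural properties lie outside MSO, notably those saying that a quantity
is unbounded. To express them, Boja\'nczyk~\cite{Boj04} introduced the
quantifier \U: the formula $\U F.\varphi$ asserts that there is no bound on the
size of finite sets $F$ satisfying $\varphi$. Unrestricted use of \U{} leads to
undecidability even over $(\mathbb N,<)$~\cite{BPT16}. The logic \logic{}
therefore admits $\U F.\varphi$ only if every free variable of $\varphi$ ranges
over finite sets. We give a new proof of the following theorem, which covers
all schemes, safe or not.

\begin{thm}[Parys {\cite[Theorem 1.1]{Par20a}}]\label{thm:main}
There is an algorithm that, given a scheme $\Gg$ and an \logic{} sentence
$\varphi$, decides whether $\varphi$ holds in the tree generated by $\Gg$.
\end{thm}

The original proof translates formulae, through logical types, into nested
automata. It composes these automata with schemes by means of three substantial
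results: MSO reflection~\cite{BCOS10}, the equivalence of schemes with
collapsible pushdown automata~\cite{HMOS08}, and reflection for simultaneous
unboundedness. The last of these carries the difficulty of the \U{} quantifier,
and is obtained in a separate article from an intersection type
system~\cite{Par20b}. Later work on a related logic depends on it as
well~\cite{BP24}. A simpler type system for unboundedness is given
in~\cite{BPW22}, but is proved complete there only for safe schemes.

Our proof needs none of these tools. We view a scheme as a system that rewrites
finite terms, and show that every sentence defines an effectively regular set
of terms. The central observation is that subterms of the lowest level can be
replaced by colours from a finite set, provided that the system may recolour
its whole term in one step. Recolouring can be performed lazily, so the lowest
level disappears (Lemma~\ref{lem:colours}). This one lemma drives the induction
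both for parity games and for unboundedness. For unboundedness, two colours
take the place of a type system.

Most of the underlying ideas come from earlier work. Our systems are a normal
form of the ordered tree-pushdown systems of Clemente, Parys, Salvati, and
Walukiewicz~\cite{CPSW15}. The treatment of parity games is known in substance,
and is included to make the proof self-contained. It is Walukiewicz's
reduction~\cite{Wal01}, as extended to higher orders
in~\cite{HMOS08,BCHMOS20,SW14,Par21}; regular winning regions and regular tests
for collapsible pushdown automata appear in~\cite{BCOS10,BCHMOS20}. For
unboundedness, the closest work is Clemente et al.~\cite{CPSW16}, which builds
on Hague, Kochems, and Ong~\cite{HKO16} and on Asada and
Kobayashi~\cite{AK16}; related translations appear in~\cite{AKK22}. We take
from~\cite{CPSW16} the plan of passing from trees to paths, and from paths to
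trees of lower order. That paper lowers the order with a type system and
answers the question for the starting term. Colours make this step short, and
let us answer the question for all terms at once, as nested quantifiers
require. Finally, the idea that finite parameters matter only in a finite part
of the tree is taken from Parys~\cite{Par20a,Par20c}.

Section~\ref{sec:prelim} fixes the definitions. Section~\ref{sec:systems}
presents the systems and deals with MSO. Section~\ref{sec:main} deals with \U{}
and proves Theorem~\ref{thm:main}. Section~\ref{sec:ext} records a global
version of the theorem.

\section{Preliminaries}\label{sec:prelim}

\subsection*{Trees.}
Trees are ordered, may be infinite, and have finitely many labels and bounded
arity. For sets of nodes $X_1,\dots,X_k$, the tree $T[X_1,\dots,X_k]$ is $T$
with $k$ membership bits added to every label. A set of finite terms is
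\emph{regular} if a deterministic bottom-up finite automaton recognizes it. The
state that such an automaton reaches on a term is the \emph{value} of the term.
\emph{All our assertions of regularity are effective}: the automaton can be
computed from the given data.

\subsection*{Higher-order recursion schemes.}
A \emph{sort} has the form $\alpha=\alpha_1\to\dots\to\alpha_k\to\oo$, where
$k\geq0$ and the $\alpha_i$ are sorts. Its order $\ord(\alpha)$ is the least
natural number greater than all $\ord(\alpha_i)$. A \emph{scheme} has finitely
many sorted nonterminals, among them a starting nonterminal $N_0$ of sort
$\oo$, and finitely many letters, which are constants of sorts
$\oo\to\dots\to\oo\to\oo$ (possibly just $\oo$). Letters of different arities
may share a name. A nonterminal $N$ of sort
$\alpha_1\to\dots\to\alpha_k\to\oo$ has one rule $N\,x_1\dots x_k\to K_N$. Here
$K_N$ is a term of sort $\oo$ built by application from nonterminals, letters,
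and the variables $x_i$ of sorts $\alpha_i$.

To obtain the tree \emph{generated from} a closed term of sort $\oo$, apply
rules to its head. If this reaches $a\,K_1\dots K_k$ for a letter $a$, the root
has label $a$, and its subtrees are generated from $K_1,\dots,K_k$. Otherwise
the tree is a single node labelled $\omega$. The scheme generates the tree
generated from $N_0$. The definition in~\cite{Par20a} also permits
lambda-binders inside rules. As noted there, they can be removed by introducing
further nonterminals, without changing the tree.

\subsection*{\logic.}
Every variable ranges either over all sets of nodes or over finite sets of
nodes. The atomic formulae say that $X\subseteq Y$, that all nodes of $X$ have
label $a$, and that $X=\{u\}$ and $Y=\{v\}$ with $v$ the $i$-th child of $u$.
Formulae are built using $\land$, $\neg$, existential quantification over
variables of either kind, and $\U F.\varphi$. In the last case, $F$ and all
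free variables of $\varphi$ must range over finite sets, and the formula holds
if $\varphi$ holds for finite sets $F$ of arbitrarily large size. Finiteness is
MSO-definable in our trees, so we regard formulae without \U{} as MSO formulae.

\subsection*{Automata and games.}
A (nondeterministic) \emph{parity automaton} has finitely many states, each
with a priority in $\mathbb N$, an initial state, and transitions
$(s,a,s_1,\dots,s_k)$. A run labels the nodes of a tree with states so that
every node, together with its children, matches a transition. The run is
accepting if on every infinite branch the largest priority seen infinitely
often is even.

\begin{fact}[\cite{Rab69}; see~\cite{Tho97}]\label{fact:rabin}
Fix an alphabet and a bound on the arity. From an MSO formula
$\varphi(X_1,\dots,X_k)$ one can compute a parity automaton that accepts
$T[X_1,\dots,X_k]$ if and only if $T\models\varphi(X_1,\dots,X_k)$.
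\end{fact}

A \emph{parity game} is played by Eve and Adam on a graph whose edges have
weights from a finite subset of $\mathbb N$. The owner of the current vertex
chooses an outgoing edge, and loses if there is none. Eve wins an infinite play
if the largest weight seen infinitely often is even; otherwise Adam wins it.

\begin{fact}[\cite{EJ91}; see~\cite{Tho97}]\label{fact:det}
From every vertex of a parity game, one of the players has a winning strategy.
If the graph is finite, this player can be computed.
\end{fact}

\section{Ordered tree-pushdown systems}\label{sec:systems}

A \emph{system} $\Sy$ of order $n\geq0$ has finitely many symbols, divided into
\emph{states} and \emph{constructors}. Every symbol has a list of argument
places. Every place and every constructor has a \emph{level} in
$\{1,\dots,n\}$. A \emph{closure} of level $\ell$ is a finite term
$f(t_1,\dots,t_k)$, where $f$ is a constructor of level $\ell$ and each $t_i$
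is a closure of the level of its place. A \emph{configuration} is a term
$p(t_1,\dots,t_k)$ formed in the same way from a state $p$.

Every state $p$ has a finite list of \emph{instructions}. Below, $\bar z$ is
any list of variables from $\bar x$, and all terms must respect levels.
\begin{itemize}
\item A \emph{move} has the form $p(\bar x)\to q(\bar z)$.
\item A \emph{save} of level $\ell$ has the form
  $p(\bar x)\to q(\bar x,f(\bar z))$, with $f$ of level $\ell$.
\item An \emph{opening} of level $\ell$ consists of one rule
  $p(\bar x,f(\bar y))\to q_f(\bar x,\bar y)$ for every constructor $f$ of
  level $\ell$. \emph{All variables in $\bar x$ must have level smaller than
  $\ell$.}
\end{itemize}
(Levels are numbered in the opposite direction in~\cite{CPSW15}.) Each
instruction of $p$ gives exactly one edge out of each configuration with state
$p$. Let $T_\Sy(c)$ be the unfolding of this graph from $c$. Every node of
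$T_\Sy(c)$ carries a configuration and is labelled by its state, and the $i$-th
child is given by the $i$-th instruction.

A \emph{game} is a system in which states are owned by Eve or Adam, and
instructions have weights in $\mathbb N$. Unspecified weights are $0$. We write
$\Win(\Sy)$ for the set of configurations from which Eve wins the resulting
parity game. The games we construct use two states without arguments or
instructions: $\win$, owned by Adam, and $\lose$, owned by Eve.

\begin{exam}
Take constructors $e$ and $b$ of level $1$, the save $p(x)\to p'(x,b(x))$, and
the moves $p'(x,y)\to p(y)$ and $p(x)\to q(x)$. Add an opening of weight $1$
with rules $q(b(y))\to q(y)$ and $q(e)\to\win$. Paths from $p(e)$ have
arbitrarily large total weight, although no path has infinite total weight.
\end{exam}

\begin{lem}\label{lem:scheme}
From a scheme $\Gg$ and an \logic{} sentence $\varphi$ one can compute a system
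$\Sy$ with a state $e_\oo$, and an \logic{} sentence $\widehat\varphi$, with
the following property. Every closed term $K$ of sort $\oo$ is a closure of
$\Sy$, and the tree generated from $K$ satisfies $\varphi$ if and only if
$T_\Sy(e_\oo(K))\models\widehat\varphi$.
\end{lem}

\begin{proof}
Consider the finitely many sorts that occur in the sorts of nonterminals and
letters. As constructors take the nonterminals and letters, without arguments,
and a binary application symbol for each considered sort $\alpha\to\beta$.
Choose the levels so that a closed term of sort $\beta$ is a closure of level
$\ord(\beta)+1$.

For each sort $\beta=\beta_1\to\dots\to\beta_k\to\oo$ there is a state
$e_\beta$, and $e_\beta(t_1,\dots,t_k,t)$ represents the term
$t\,t_1\dots t_k$, with $t$ of sort $\beta$. The only instruction of $e_\beta$
opens $t$. This is allowed because $\ord(\beta_i)<\ord(\beta)$. The system then
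continues as follows.
\begin{itemize}
\item If $t=t'\,t''$ with $t'$ of sort $\alpha\to\beta$, it moves to
  $e_{\alpha\to\beta}(t'',t_1,\dots,t_k,t')$.
\item If $t$ is a nonterminal $N$, it builds $K'=K_N[t_1/x_1,\dots,t_k/x_k]$ by
  a fixed sequence of saves, and moves to $e_\oo(K')$.
\item If $t$ is a letter $a$, the opening leads to a \emph{letter state} named
  after $a$, with moves to $e_\oo(t_1),\dots,e_\oo(t_k)$.
\end{itemize}
Constructors of a wrong sort are never encountered, and lead to states without
instructions.

Let $T$ be the tree generated from $K$. Then $T_\Sy(e_\oo(K))$ is $T$ with a
finite chain of unary nodes inserted above each node produced by a letter, and
with an infinite chain in place of each leaf produced by divergence. Represent
every node of $T$ by the first node of its chain. The representatives are the
root and the children of nodes labelled by letter states. This set, and the
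labels and child relations of $T$ on it, are MSO-definable. To obtain
$\widehat\varphi$, substitute these definitions for the atomic formulae and
restrict all quantifiers to sets of representatives. This adds no free
variables to any subformula and preserves the sizes of sets.
\end{proof}

For a finite family $\Ll$ of regular sets of configurations, let
$T_\Sy^\Ll(c)$ be $T_\Sy(c)$ with every label also saying which sets of $\Ll$
contain the configuration at that node. The rest of this section proves the
following lemma.

\begin{lem}\label{lem:mso}
For every system $\Sy$, finite family $\Ll$ of regular sets, and MSO sentence
$\varphi$, the set $\{c\mid T_\Sy^\Ll(c)\models\varphi\}$ is regular.
\end{lem}

\subsection*{Tests and colours.}
A system $\Sy'$ \emph{simulates} $(\Sy,\Ll)$ if there is a map $c\mapsto c'$
from configurations of $\Sy$ to those of $\Sy'$ such that
\begin{itemize}
\item a fixed renaming of labels turns $T_{\Sy'}(c')$ into $T^\Ll_\Sy(c)$, and
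\item $\{c\mid c'\in L\}$ is regular for every regular set $L$.
\end{itemize}
We omit $\Ll$ when it is empty. Owners and weights transfer from $\Sy$ to
$\Sy'$ along the renaming. Thus, to show that a property of $T_\Sy^\Ll(c)$
defines a regular set, we may work in $\Sy'$.

\begin{lem}\label{lem:tests}
For every system $\Sy$ and finite family $\Ll$ of regular sets, one can compute
a system of the same order that simulates $(\Sy,\Ll)$.
\end{lem}

\begin{proof}
Take the product of the automata for the sets in $\Ll$. Obtain $c'$ from $c$ by
annotating every symbol with the values of its arguments. The state of $c'$
then determines which sets contain $c$. The instructions can maintain the
annotations: a move copies them, a save computes the value of $f(\bar z)$ from
the values of $\bar z$, and an opening reads the values of $\bar y$ from the
annotation of $f$. An automaton reading $c$ can compute the annotations, and
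hence can run any given automaton on $c'$.
\end{proof}

A \emph{coloured system} of order $n\geq1$ differs from an ordinary one in
three ways. Its constructors of level $1$ have no arguments; they form a set
$C$ of \emph{colours}. It has no saves of level $1$. Finally, each argument on
the right side of a move may be a colour, or an expression $h(x_i)$ with
$h\colon C\to C$. Here $h(t)$ denotes $t$ with every colour $\gamma$, at any
depth, replaced by $h(\gamma)$.

\begin{lem}\label{lem:colours}
For every coloured system of order $n$, one can compute an ordinary system of
order $n-1$ that simulates it.
\end{lem}

\begin{proof}
We store each colour in its parent symbol and postpone recolourings. A new
symbol $g[\bar\theta]$ is an old symbol $g$, other than a colour, with an
annotation $\theta_i$ for each place. If the place has level $1$, then
$\theta_i$ is a colour and the place is deleted. Otherwise $\theta_i$ is a
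function $C\to C$. All remaining levels decrease by one. New terms are decoded
by
\[
 D(g[\bar\theta](\bar s))=g(\bar t),\qquad\text{where }
 t_i=\begin{cases}\theta_i&\text{if place $i$ of $g$ has level $1$,}\\
 \theta_i(D(s_i))&\text{otherwise.}\end{cases}
\]
Write $h\theta$ for $h(\theta)$ or $h\circ\theta$, as appropriate. Each
instruction of $p$ gives an instruction of $p[\bar\theta]$ in which every
variable carries its annotation to its new places, with the following
additions.
\begin{itemize}
\item In a move, an argument $h(x_i)$ becomes $x_i$ with annotation
  $h\theta_i$, and an argument $\gamma\in C$ becomes the annotation $\gamma$.
\item In a save, the place of the new closure is annotated with the identity.
\item In an opening of level at least $2$, let $h$ annotate the opened place.
  Every annotation $\theta$ of the opened constructor passes to the new state
  as $h\theta$.
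\item An opening of level $1$ becomes a move, since the state knows the colour.
\end{itemize}
These are instructions of an ordinary system, and $D$ commutes with each of
them. For $c'$ take the encoding of $c$ in which all functions are identities.
Then $D(c')=c$, and an automaton reading $c$ can run any given automaton on
$c'$.
\end{proof}

\subsection*{Parity games.}
We call closures of level $1$ \emph{continuations}, and openings of level $1$
\emph{returns}. Let $R$ be the set of returns of the system. No level is
smaller than $1$, so a return keeps nothing except the contents of the opened
continuation. Thus a return $r$ to $u=f(\bar t)$ leads to a configuration
\[
 r(u)=r_f(\bar t),
\]
where the state $r_f$ depends only on $r$ and $f$. An occurrence of a
continuation is \emph{outer} if it is not inside another continuation. Along a
path from $c$ we give \emph{dates} to continuations: those in $c$ have date
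$0$, one created by the $i$-th step has date $i$, and copies inherit dates.

\begin{lem}\label{lem:parity}
For every game $\Sy$, the set $\Win(\Sy)$ is regular.
\end{lem}

\begin{proof}
We use induction on the order. A game of order $0$ is finite, so let the order
be positive. We may assume that only moves have nonzero weight, by preceding
each other instruction with a move that takes over its weight. Let all weights
lie in $W=\{0,\dots,d\}$.

We define a coloured game $\Sy^\circ$ whose colours are the subsets of
$R\times W$. A colour stands for a continuation. It contains $(r,m)$ when Eve
accepts that the play returns there by $r$, with $m$ the largest weight seen
from now until then. Put
\[
 h_w(\gamma)=\{(r,m)\mid(r,\max(w,m))\in\gamma\},
\]
so that $h_0$ is the identity and $h_v\circ h_w=h_{\max(v,w)}$. The game
$\Sy^\circ$ arises from $\Sy$ by replacing the constructors of level $1$ with
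the colours, and by the following changes.
\begin{itemize}
\item A move of weight $w$ also applies $h_w$ to all its arguments.
\item A save $p(\bar x)\to q(\bar x,f(\bar z))$ of level $1$ becomes a move to
  a fresh state, in which Eve chooses a colour $\gamma$. Then Adam either
  \emph{enters}, moving to $q(\bar x,\gamma)$, or \emph{skips}, choosing
  $(r,m)\in\gamma$ and moving with weight $m$ to $r_f(h_m(\bar z))$.
\item A return $r$ to a colour $\gamma$ leads to $\win$ if $(r,0)\in\gamma$,
  and to $\lose$ otherwise.
\end{itemize}
For a continuation $u$ let $\gamma_u=\{r\mid r(u)\in\Win(\Sy)\}\times W$; every
$h_w$ fixes this colour. For a closure or configuration $t$, let $t^\circ$ be
$t$ with every outer continuation $u$ replaced by $\gamma_u$.

\begin{claim}
The player who wins $\Sy$ from $c$ also wins $\Sy^\circ$ from $c^\circ$.
\end{claim}

Let $P$ be this player, with winning strategy $\sigma$. While playing
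$\Sy^\circ$, player $P$ builds a path $\pi$ of $\Sy$ from $c$ that is
consistent with $\sigma$. If step $i$ of $\pi$ is a save of level $1$, consider
all paths consistent with $\sigma$ that agree with $\pi$ up to step $i$ and end
with a return to a continuation of date $i$. Let $O_i$ be the set of their
outcomes $(r,m)$, where $r$ is the final return and $m$ is the largest weight
after step $i$.

Player $P$ maintains the following invariant. The current configuration of
$\Sy^\circ$ is the last configuration of $\pi$ with every outer continuation
$u$ replaced by a colour. If $u$ has date $0$, this colour is $\gamma_u$. If
$u$ has date $i>0$, it is $h_m(\delta_i)$, where $m$ is the largest weight in
$\pi$ after step $i$ (or $0$ if there is none), and $\delta_i$ is a colour,
fixed at step $i$, such that
\begin{equation}\label{eq:inv}
 O_i\subseteq\delta_i\ \text{ if $P$ is Eve},\qquad
 O_i\cap\delta_i=\emptyset\ \text{ if $P$ is Adam}.
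\end{equation}

In states of $\Sy$, player $P$ follows $\sigma$, and the instruction chosen by
either player is appended to $\pi$. Moves and instructions of level at least
$2$ preserve the invariant. Suppose that a save of level $1$ is appended as
step $i$. If $P$ is Eve, she chooses $\gamma=O_i$. If $P$ is Adam, he skips
with a pair from $\gamma\cap O_i$ if there is one, and enters otherwise.
Whichever player $P$ is, there are two cases.
\begin{itemize}
\item Adam enters. Then $\delta_i=\gamma$ satisfies~\eqref{eq:inv}.
\item Adam skips with $(r,m)$. Then $(r,m)\in O_i$, and $P$ extends $\pi$ to a
  path with this outcome. It ends in $r_f(\bar t)$, where $f(\bar t)$ is the
  continuation saved at step $i$. The outer continuations of $r_f(\bar t)$ were
  outer just before that step, and $h_m$ updates their colours as the invariant
  requires.
\end{itemize}

Suppose that the play of $\Sy^\circ$ is infinite. Each round of it, from one
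state of $\Sy$ to the next, adds to $\pi$ a nonempty block with the same
largest weight. So the play has the same winner as the limit of $\pi$, namely
$P$. If the play stops in a state of $\Sy$, then $\pi$ stops there too, and
again $P$ wins. Otherwise the play ends with a return $r$, which in $\pi$ is a
return to some outer continuation $u$. If $u$ has date $0$, we use that $P$
wins $\Sy$ from $r(u)$, since $\pi$ is consistent with $\sigma$. Thus
$(r,0)\in\gamma_u$ exactly when $P$ is Eve. If $u$ has date $i>0$, then
$(r,m)\in O_i$ for the $m$ of the invariant. By~\eqref{eq:inv},
$(r,0)\in h_m(\delta_i)$ exactly when $P$ is Eve. In both cases $P$ wins, which
proves the claim.

By Fact~\ref{fact:det}, it follows that $c\in\Win(\Sy)$ if and only if
$c^\circ\in\Win(\Sy^\circ)$. Lemma~\ref{lem:colours} and the induction
hypothesis give an automaton $\Bb$ for $\Win(\Sy^\circ)$. Our automaton for
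$\Win(\Sy)$ computes, for every subterm $t$ of its input, the $\Bb$-value of
$t^\circ$. At states and at constructors of level at least $2$ it acts as
$\Bb$. At a continuation $u=f(\bar t)$, the values of $\bar t^\circ$ tell, for
each $r\in R$, whether $\Bb$ accepts $r_f(\bar t^\circ)=r(u)^\circ$, that is,
whether $r(u)\in\Win(\Sy)$. They therefore determine $u^\circ=\gamma_u$ and its
value.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:mso}]
By Lemma~\ref{lem:tests} we may assume that $\Ll$ is empty. Take a parity
automaton for $\varphi$ and form the \emph{product game}. Eve owns the states
$(p,s)$, where $p$ is a state of $\Sy$, say with $k$ instructions, and $s$ is a
state of the automaton. She chooses a transition $(s,p,s_1,\dots,s_k)$ by a
move that keeps the arguments and has the priority of $s$ as its weight. Adam
then chooses $i\in\{1,\dots,k\}$ and executes the $i$-th instruction of $p$,
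with its target state paired with $s_i$. If $s$ is initial, Eve's winning
strategies from $(p,s)(\bar t)$ correspond to the accepting runs on
$T_\Sy(p(\bar t))$. Now apply Lemma~\ref{lem:parity}.
\end{proof}

\section{Proof of the main theorem}\label{sec:main}

From now on we add weights up. A \emph{witness} from a configuration $c$ of a
game $\Sy$ is a finite part of $T_\Sy(c)$ that contains the root, is closed
under ancestors, and contains exactly one child of each of its Eve nodes and
all children of each of its Adam nodes. The weight of a witness or of a finite
path is the sum of the weights of its edges. Let $\UT(\Sy)$ be the set of
configurations with witnesses of arbitrarily large weight, and $\UP(\Sy)$ the
set of those with finite paths of arbitrarily large weight.

\begin{lem}\label{lem:unb}
For every game $\Sy$, the set $\UT(\Sy)$ is regular.
\end{lem}

We first show that this lemma removes the \U{} quantifier.

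\begin{lem}\label{lem:elim}
From a system $\Sy$ and an \logic{} formula $\varphi$ one can compute a finite
family $\Ll$ of regular sets and an MSO formula $\varphi'$ such that, for every
configuration $c$ and every valuation of the free variables, $\varphi$ holds in
$T_\Sy(c)$ if and only if $\varphi'$ holds in $T^\Ll_\Sy(c)$.
\end{lem}

\begin{proof}
We use induction on $\varphi$. The constructs of MSO are kept, and for a
conjunction we take the union of the two families. Let
$\varphi=\U F.\psi(F,F_1,\dots,F_k)$. The induction hypothesis and
Fact~\ref{fact:rabin} give a family $\Ll$ and a parity automaton $\Aa$ that,
for finite $F,F_1,\dots,F_k$, accepts $T_\Sy^\Ll(c)[F,F_1,\dots,F_k]$ exactly
when $\psi$ holds. For a state $s$ of $\Aa$, call a finite set $F$
\emph{$(c,s)$-good} if $\Aa$, started in $s$, accepts
$T_\Sy^\Ll(c)[F,\emptyset,\dots,\emptyset]$. Put
\[
 E_s=\{c\mid\emptyset\text{ is $(c,s)$-good}\},\qquad
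 U_s=\{c\mid\text{there are arbitrarily large $(c,s)$-good sets}\}.
\]

Each $E_s$ is regular by Lemma~\ref{lem:mso}. To see that each $U_s$ is
regular, use Lemma~\ref{lem:tests} to make the state determine membership in
all sets of $\Ll$ and all $E_s$. Form the product game with $\Aa$, changed in
two ways. Eve chooses the $F$-bit of the current node along with the
transition, the other bits being $0$, and the weight of her move is this bit.
Moreover, when the automaton is in state $s$ and the configuration is in $E_s$,
she may instead move to $\win$. A witness of weight $m$ gives a good set of
size $m$: complete the run, with all bits $0$, wherever Eve moves to $\win$.
Conversely, a good set $F$ with its accepting run gives a witness of weight
$|F|$: Eve follows the run as long as the current subtree meets $F$, and then
moves to $\win$. So $U_s$ is regular by Lemma~\ref{lem:unb}.

We claim that $\varphi$ is equivalent to the following condition, which is
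expressible in MSO once all $U_s$ are added to $\Ll$.
\begin{quote}
There are a finite set $F$, an accepting run $\rho$ of $\Aa$ on
$T_\Sy^\Ll(c)[F,F_1,\dots,F_k]$ from the initial state, and a node $v$, such
that the subtree at $v$ is disjoint from $F_1\cup\dots\cup F_k$ and the
configuration at $v$ is in $U_{\rho(v)}$.
\end{quote}
If the condition holds, we can replace $F$ and $\rho$ in the subtree at $v$ by
an arbitrarily large good set and its run, so $\varphi$ holds. Conversely,
suppose that arbitrarily large finite sets $F$ have accepting runs. Since the
$F_i$ are finite, there is a depth $j$ greater than that of all their elements.
There are finitely many nodes of depth at most $j$, and finitely many states.
Hence, for some node $v$ of depth $j$ and some state $s$, the runs with
$\rho(v)=s$ have unboundedly many elements of $F$ in the subtree at $v$. The
configuration at $v$ is then in $U_s$.
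\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $\Sy$ and $\widehat\varphi$ from Lemma~\ref{lem:scheme}. By
Lemmata~\ref{lem:elim} and~\ref{lem:mso} we can compute an automaton for
$\{c\mid T_\Sy(c)\models\widehat\varphi\}$. Run it on $e_\oo(N_0)$.
\end{proof}

It remains to prove Lemma~\ref{lem:unb}. A game of order $0$ is a finite graph,
and $\UP$ consists of the vertices from which a cycle of positive weight is
reachable. Starting from this case, Lemma~\ref{lem:unb} follows by applying the
next two lemmata alternately.

\begin{lem}\label{lem:tree-path}
If $\UP$ is regular for all games of order $n$, then so is $\UT$.
\end{lem}

\begin{proof}
Let $\Sy$ have order $n$. Call an edge out of $c$ \emph{usable} if some witness
from $c$ uses it at the root. Call it \emph{scoring} if some such witness is
strictly heavier than its subwitness at the target of this edge. For each $i$,
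the statements that the $i$-th edge out of $c$ is usable, or scoring, are MSO
properties of $T_\Sy(c)$. By Lemmata~\ref{lem:mso} and~\ref{lem:tests} we can
pass to a system of order $n$ whose states determine these properties. There we
delete the instructions that are not usable, and give weight $1$ to scoring
instructions and $0$ to the others. It now suffices to show that $c\in\UT(\Sy)$
if and only if paths of usable edges from $c$ contain unboundedly many scoring
edges.

Take such a path with $k\geq1$ scoring edges. Its last configuration has a
witness. Go backwards along the path. At each edge take a witness showing that
the edge is usable, or scoring if it is, and replace the subwitness at the
target by the witness built so far. The weight never decreases, and it
increases at scoring edges. We obtain a witness from $c$ of weight at least
$k$.

Conversely, let $b$ bound the number of instructions of a state, and let $d$
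bound the weights. Given a witness from $c$, descend from its root, always to a
child with a heaviest subwitness. All edges on the way are usable. If a step
leads from a subwitness of weight $M$ to one of weight $M'$, then
$M\leq b(M'+d)$, and $M=M'$ unless the edge is scoring. The descent ends at a
leaf, with weight $0$. So a bound on the number of scoring edges gives a bound
on the weight of the witness.
\end{proof}

\begin{lem}\label{lem:path-tree}
Let $n\geq1$. If $\UT$ is regular for all games of order $n-1$, then $\UP$ is
regular for all games of order $n$.
\end{lem}

\begin{proof}
Let $\Sy$ have order $n$. As before, assume that only moves have nonzero
weight. Call a path \emph{local} if it contains no return to a continuation of
date $0$. Let $H$ be the set of configurations with local paths of arbitrarily
large weight.

We first check that $c\in\UP(\Sy)$ if and only if $H$ is reachable from $c$.
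The ``if'' part is clear. Let $c\in\UP(\Sy)\setminus H$. A nonlocal path from
$c$ consists of a local path, whose weight is bounded, a return $r$ to a
continuation $u$ occurring in $c$, and a path from $r(u)$. There are finitely
many pairs $(r,u)$, so some $r(u)$ reachable from $c$ is in $\UP(\Sy)$. It is a
smaller term than $c$, and we conclude by induction on the size. By
Lemma~\ref{lem:mso}, it thus suffices to prove that $H$ is regular.

We define a coloured game $\Sy^\bullet$ with colours $0$ and $1$. A \emph{goal}
is an element of $R\cup\{\sto\}$. Eve owns the states $(p,g)$, where $p$ is a
state of $\Sy$ and $g$ is a goal. Their instructions are as follows.
\begin{enumerate}
\item If $g=\sto$, there is a move to $\win$.
\item A return $r$ of $p$ leads to $\win$ if $g=r$ and the colour is $1$, and
  to $\lose$ otherwise.
\item Moves of $p$, and its instructions of level at least $2$, are kept with
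  their weights. They do not change the goal.
\item For a save $p(\bar x)\to q(\bar x,f(\bar z))$ of level $1$, Eve may move
  to $(q,g)(\bar x,0)$. She may also choose $r\in R$ and pass to a state of
  Adam with two moves, to
  \[
   (q,r)(h(\bar x),1)\qquad\text{and}\qquad(r_f,g)(\bar z),
  \]
  where $h$ maps both colours to $0$.
\end{enumerate}
In the last item Eve guesses whether, and how, the path will return to the new
continuation. If it will, the parts before and after the return are checked
separately.

Let $c$ be a configuration of $\Sy$ in which some occurrences of continuations
are \emph{marked}. Along a path, copies inherit marks and new continuations are
unmarked. A path from $c$ \emph{achieves} $\sto$ if it is local. It
\emph{achieves} $r\in R$ if it is a local path followed by the return $r$ to a
marked continuation. Let $c^g$ be $c$ with its state paired with $g$, its
marked outer continuations replaced by $1$, and its other outer continuations
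replaced by $0$.

\begin{claim}
The paths from $c$ that achieve $g$ have the same set of weights as the
witnesses from $c^g$ in $\Sy^\bullet$.
\end{claim}

We classify paths from $c$ by their first step.
\begin{enumerate}
\item The empty path achieves $g$ exactly when $g=\sto$.
\item Suppose that the first step is a return $r$. It opens a continuation of
  date $0$. So the path achieves $g$ exactly when it has no further steps,
  $g=r$, and this continuation is marked.
\item If the first step is a move or has level at least $2$, the path achieves
  $g$ exactly when its remainder does.
\item Suppose that the first step saves a continuation $u$, which gets date
  $1$. The path achieves $g$ without returning to a copy of $u$ exactly when
  its remainder achieves $g$ with $u$ unmarked.

  If the path does return to a copy of $u$, write its remainder as
  $\pi_1\pi_2$, where $\pi_1$ ends with the first such return, say $r$. The
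  part $\pi_1$ avoids returns to continuations of $c$ exactly when it achieves
  $r$ with $u$ as the only marked continuation. The part $\pi_2$ starts in
  $r(u)$, all of whose continuations are copies of continuations of $c$. Hence
  the whole path achieves $g$ exactly when $\pi_1$ achieves $r$ with only $u$
  marked, and $\pi_2$ achieves $g$ with the marks inherited from $c$.
  Conversely, any two paths with these properties can be concatenated, because
  the first ends in $r(u)$.
\end{enumerate}
These four cases are precisely the four ways of forming a witness from $c^g$,
and in each case the weights add up in the same way. The claim follows by
induction on the length of the path in one direction, and on the size of the
witness in the other.

With nothing marked, the claim says that $c\in H$ if and only if
$c^{\sto}\in\UT(\Sy^\bullet)$. The set $\UT(\Sy^\bullet)$ is regular by
Lemma~\ref{lem:colours} and the assumption on order $n-1$. An automaton reading
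$c$ can run its automaton on $c^{\sto}$ by treating every continuation as the
colour $0$. Thus $H$ is regular.
\end{proof}

\section{Extensions}\label{sec:ext}

The starting nonterminal was used only in the last line of the proof of
Theorem~\ref{thm:main}. The argument therefore gives a global statement, in
which terms are viewed as finite trees with binary application nodes.

\begin{thm}
For every scheme $\Gg$ and every \logic{} sentence $\varphi$, the closed terms
of sort $\oo$ from which $\Gg$ generates a tree satisfying $\varphi$ form an
effectively regular set.
\end{thm}

\begin{proof}
Well-sorted terms form a regular set. Such a term $K$ of sort $\oo$ has the
stated property exactly when the automaton from the proof of
Theorem~\ref{thm:main} accepts $e_\oo(K)$.
\end{proof}

Our argument counts one quantity at a time, which is all that \logic{}
requires. A single path no longer suffices in Lemma~\ref{lem:tree-path} when
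several quantities must be large together. We thus do not reprove the results
of~\cite{CPSW16,Par20b,BP24} on simultaneous unboundedness, and we make no
claim of improved complexity.

\end{document}
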